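# Existence of Hadamard metrics that make equilibrium problems strongly monotone

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which equilibrium problems can be made strongly pseudomonotone by a choice of Hadamard metric. We consider smooth problems in first-order form, that is, variational inequalities for a one-form, on a closed $m$-dimensional ball containing a solution in its interior. We first show that three conditions are necessary: the solution is unique, the Jacobian at the solution is positive definite, and an invariant with values in $\mathbb Z/2$ vanishes. The third condition does not follow from the other two. We then prove that these conditions are sufficient, even for strong monotonicity in a flat metric, if the skew-symmetric part of the Jacobian has rank at least $14$ everywhere. This rank assumption is generic for $m\ge 19$. It cannot be omitted, but for $m\ge4$ it becomes unnecessary once a fixed linear problem in three variables is adjoined. Examples illustrate the results.

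**Keywords** Equilibrium problems · Hadamard manifolds · Strongly pseudomonotone · Change of metric · Framed cobordism · Convex integration

**Mathematics Subject Classification** 49J40 · 90C33 · 47H05 · 55Q45

## 1 Introduction

The equilibrium problem (in short, EP) of Blum and Oettli (1994) asks for a point $x^*$ of a set $\mathcal X$ such that $f(x^*,y)\ge0$ for all $y\in\mathcal X$. It provides a common language for optimization, variational inequalities and noncooperative games. Most solution methods rely on a monotonicity property of the bifunction $f$ (see, e.g., Facchinei and Pang (2003); Duc et al. (2016) and references therein).

Variational inequalities and EPs were carried over to Hadamard manifolds by Németh (2003) and Colao et al. (2012). For later developments, see Wang et al. (2019); Sharma and Reich (2026); Després and Pischke (2026). An et al. (2025) proved that a strongly pseudomonotone EP on a Hadamard manifold has a unique solution under standard convexity and continuity assumptions. With a Lipschitz-type condition, they also obtained error bounds and linear convergence of the modified projection method. One of the main reasons given for this theory is that a non-monotone problem may become monotone when the metric is changed. Its reach therefore depends on the following question: *for which problems does a suitable metric exist?*

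Examples of such changes of metric appear in Udriste (1994) and Cruz Neto et al. (2006). Work on hidden monotone games, such as Sakos et al. (2023), assumes that suitable coordinates are given. The closest general results are converse theorems for contractions and for stable dynamical systems (Bessaga 1959; Grüne et al. 1999; Giesl 2015). They start from a given map or flow. An EP has no preferred flow, because the vector field that represents it changes with the metric, and the main difficulty is to decide whether any of these vector fields has convergent dynamics.

The aim of this paper is to answer the question for smooth problems on a closed $m$-dimensional ball with an interior solution, generically in high dimension and, after adding variables, in general. The object kept fixed is the first-order optimality condition of the EP, which is a variational inequality for a one-form. If some Hadamard metric makes the feasible set convex and the problem strongly pseudomonotone, then the solution is unique and the Jacobian there is positive definite. We find one further obstruction. It takes values in $\mathbb Z/2$ and is computed from the closed branches of the Tikhonov regularization path.

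Our main result, Theorem 4.1, says that there is no other obstruction when the skew-symmetric part of the Jacobian has rank at least $14$ everywhere. No generalized monotonicity is assumed away from the solution. The rank assumption is generic for $m\ge19$, so the theorem is a converse, for generic problems, to the uniqueness theorem of An et al. (2025). For arbitrary problems with $m\ge4$, the same criterion holds after a fixed linear problem in three variables is adjoined (Theorem 4.2).

The obstruction is defined by the construction of Pontryagin (1959), which was used as a generalized degree by Gęba et al. (1986). The sufficiency proof uses the rapidly oscillating perturbations of Nash (1954), in the spirit of Gromov (1986) and Eliashberg and Mishachev (2002). What is new is the way they are used to cancel the closed branches and so to construct a Lyapunov function.

The paper is arranged as follows. Sect. 2 contains definitions and auxiliary results. In Sect. 3, we prove the necessary conditions and reduce sufficiency to the existence of a Lyapunov function. Sect. 4 constructs this function and proves the main theorems. Conclusions are drawn in Sect. 5.

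## 2 Preliminaries

Smooth means $C^\infty$. A square matrix is called positive definite if its symmetric part is. For transversality and general position we refer to Hirsch (1976).

Let $\mathcal X$ be a compact convex subset of an $m$-dimensional Hadamard manifold, $m\ge2$, with nonempty interior and smooth boundary. A smooth bifunction with $f(x,x)=0$ determines the one-form $\alpha_x=d_yf(x,y)|_{y=x}$. If each $f(x,\cdot)$ is convex, the EP is equivalent to finding $x\in\mathcal X$ such that

$$\alpha_x(v)\ge0\quad\text{for all } v \text{ in the tangent cone of }\mathcal X\text{ at }x. \tag{1}$$

Problem (1) involves no metric. We study it for an arbitrary smooth one-form $\alpha$ that vanishes at an interior point.

Normal coordinates at that point, followed by a radial rescaling, identify $\mathcal X$ with a ball. We therefore assume throughout that

$$\mathcal X=\{x\in\mathbb R^m:|x|\le1\},\qquad \alpha=\langle V(x),dx\rangle,\qquad V(0)=0,$$

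where $V:\mathcal X\to\mathbb R^m$ is smooth. We put $\mathcal N=\{x:0<|x|<1\}$. The solutions of (1) are the zeros of $V$ and the boundary points where $V(x)$ is a negative multiple of $x$. With $D$ denoting differentiation in coordinates, we have $d\alpha(u,v)=(D_u\alpha)(v)-(D_v\alpha)(u)$. Thus the rank of $d\alpha$ is the rank of $V'-V'^{\top}$.

**Definition 2.1** A Riemannian metric $g$ on $\mathcal X$ is *admissible* if it is induced by a smooth embedding of $\mathcal X$ onto a convex subset of an $m$-dimensional Hadamard manifold. Its distance is denoted by $d$, and we set

$$f_g(x,y)=\alpha_x(\exp_x^{-1}y),\qquad x,y\in\mathcal X.$$

For every admissible $g$, the EP for $f_g$ has the same solutions as (1).

**Definition 2.2** A bifunction $f$ is said to be

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) *strongly pseudomonotone* with modulus $\beta>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\beta d^2(x,y)$;

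(iii) *strongly monotone* with modulus $\beta>0$ if $f(x,y)+f(y,x)\le-\beta d^2(x,y)$ for all $x,y$;

(iv) *of Lipschitz type* with constant $L$ if $f(x,y)+f(y,z)\ge f(x,z)-Ld(x,y)d(y,z)$ for all $x,y,z$.

**Remark 2.1** Let $f$ be any bifunction with one-form $\alpha$ such that each $f(x,\cdot)$ is convex for $g$. Then $f\ge f_g$, so $f_g$ inherits (strong) pseudomonotonicity from $f$. Our necessary conditions therefore apply to all such bifunctions.

**Definition 2.3** The form $\alpha$ is *monotonizable* if there is a diffeomorphism $\Psi$ of $\mathcal X$ onto a closed Euclidean ball that carries $\alpha$ to $\langle\widetilde V(x),dx\rangle$, where $\widetilde V'$ is positive definite everywhere.

In this case the flat metric $g$ induced by $\Psi$ is admissible, and

$$f_g(x,y)=\langle \widetilde V(\Psi x),\Psi y-\Psi x\rangle. \tag{2}$$

This bifunction is affine along geodesics in its second variable. It is strongly monotone and of Lipschitz type, since $\widetilde V$ is strongly monotone and Lipschitz on the ball.

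We next recall the degree that we need.

**Proposition 2.1** (Pontryagin 1959; see also Milnor 1965; Gęba et al. 1986) *Let $n\ge2$ and let $U\subset\mathbb R^{n+1}$ be open. Every continuous map $H:U\to\mathbb R^n$ with compact zero set has a degree $\deg_2H\in\mathbb Z/2$ with the following properties.*

(D1) *Suppose that $H$ is smooth and $0$ is a regular value. Along each circle of $H^{-1}(0)$, append a unit tangent vector to $H'$ as a last row. Then $\deg_2H$ is the number, modulo $2$, of circles for which the resulting loop in $GL_{n+1}(\mathbb R)$ is contractible.*

(D2) *The degree is unchanged by restriction to an open set containing the zeros, by a homotopy whose total zero set is compact, and by replacing $H$ with $(u,w)\mapsto(H(u),w)$, $w\in\mathbb R^k$.*

(D3) *If $U$ is contractible, the degree is unchanged by a diffeomorphic change of variables and by multiplication with a continuous map $U\to GL_n(\mathbb R)$.*

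(D4) *If $n\ge4$, $U$ is diffeomorphic to $\mathbb R^{n+1}$, $H$ is smooth and $\deg_2H=0$, then $H$ agrees outside a compact set with a smooth map that has no zeros.*

Here $\deg_2H$ is the stable framed cobordism class of the zero set. Property (D4) expresses the fact that $\pi_n(S^{n-1})=\mathbb Z/2$ is a stable group for $n\ge4$.

**Definition 2.4** The form $\alpha$ is *regular* if $0$ is the only solution of (1) and $V'(0)$ is positive definite. Its *parity* is then the degree $\deg_2$ of the Tikhonov map

$$\mathcal N\times(0,\infty)\ni(x,c)\mapsto V(x)+cx .$$

We call $\alpha$ *even* if this degree is $0$, and *odd* otherwise.

The first part of the next lemma shows in particular that the parity is well defined.

**Lemma 2.1** (i) *Let $V_s:\mathcal X\to\mathbb R^m$, $s\in[0,1]$, be a continuous family of maps that have no zeros outside the origin. Suppose that $V_s(x)$ is never a negative multiple of $x$ for $|x|=1$, and that there is $r_0>0$ with $\langle V_s(x),x\rangle>0$ for $0<|x|\le r_0$. Then the degree of $V_s(x)+cx$ on $\mathcal N\times(0,\infty)$ is defined and independent of $s$.*

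(ii) *Let $A$ be a positive definite $k\times k$ matrix. The solutions of the problem given by $(V(x),Aw)$ on the unit ball of $\mathbb R^{m+k}$ are the points $(x,0)$ such that $x$ solves (1). This problem is regular if and only if $\alpha$ is regular, and then both have the same parity.*

*Proof* (i) At a zero we have $|x|>r_0$, so $c=|V_s(x)|/|x|$ is bounded above and away from zero. The zeros cannot accumulate at $|x|=1$. Hence the total zero set is compact and (D2) applies.

(ii) For $c\ge0$, the equation $Aw+cw=0$ forces $w=0$. This gives the statements on solutions and regularity. For the parity, deform $Aw+cw$ linearly to $w$ and use (D2). □

It follows that regularity and parity persist under $C^1$-small perturbations of $V$ that vanish at $0$. We end this section with a lemma from linear algebra.

**Lemma 2.2** *Let $\xi$ be a real vector bundle over a finite union of circles. Let $B$ be a smooth bilinear form on $\xi$ such that $B-B^\top$ has rank at least $8$ everywhere. Then there are smooth sections $v_1,v_2$ such that the matrix $(B(v_i,v_j))$ has no real eigenvalue and $B(v_1,v_2)>B(v_2,v_1)$ everywhere.*

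*Proof* Extend $B$ complex-bilinearly. For $v=v_1+iv_2$, put $h(v)=B(v_1,v_2)-B(v_2,v_1)$. This is a Hermitian form whose positive index is half the rank of $B-B^\top$. The discriminant of the characteristic polynomial of $(B(v_i,v_j))$ equals $|B(v,v)|^2-h(v)^2$. We therefore need a section of the open set

$$\mathcal O=\{v\in\xi\otimes\mathbb C:\ |B(v,v)|<h(v)\}.$$

In a given fibre, choose a four-dimensional complex subspace $P$ on which $h$ is positive definite. The set $P_0=\{u\in P\setminus\{0\}:B(u,u)=0\}$ lies in $\mathcal O$. It is nonempty and path connected, because a quadric in $\mathbb{CP}^3$ is.

Let $v\in\mathcal O$ belong to the same fibre. The vectors of $P$ that are orthogonal to $v$ for both $h$ and $B+B^\top$ form a subspace of dimension at least two. This subspace contains some $u\in P_0$. For real $a,b$ we have

$$B(av+bu,av+bu)=a^2B(v,v),\qquad h(av+bu)=a^2h(v)+b^2h(u).$$

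Hence the segment from $v$ to $u$ lies in $\mathcal O$. Thus every fibre of $\mathcal O$ is nonempty and path connected.

Now divide the circles into arcs that carry sections of $\mathcal O$. At each junction, join the two values by a path in the fibre. Since $\mathcal O$ is open, this path can be traversed over a short interval of the base. We obtain a continuous section, and we smooth it. □

## 3 Necessary conditions and a Lyapunov criterion

### 3.1 The parity obstruction

**Theorem 3.1** *Let $g$ be an admissible metric. If $f_g$ is strongly pseudomonotone, then $\alpha$ is regular. If $\alpha$ is regular and $f_g$ is pseudomonotone, then $\alpha$ is even.*

*Proof* Define

$$E_s(x)=-\frac{\exp_x^{-1}(sx)}{1-s}\quad(0\le s<1),\qquad E_1(x)=x.$$

Since $\exp_x^{-1}y=y-x+O(|y-x|^2)$, this family is continuous and $E_s(x)=x+O(|x|^2)$ uniformly in $s$. Clearly $E_s(x)\ne0$ for $x\neq0$. Geodesics between points of $\mathcal X$ stay in $\mathcal X$, so

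$$\langle E_s(x),x\rangle\ge0\quad\text{for }|x|=1. \tag{3}$$

We have $f_g(0,x)=0$ for all $x$. Strong pseudomonotonicity therefore gives $\langle V(x),E_0(x)\rangle\ge\beta d^2(x,0)$. Hence no $x\ne0$ solves (1). Letting $x\to0$ shows that $V'(0)$ is positive definite.

Now let $\alpha$ be regular and $f_g$ pseudomonotone, so that $\langle V,E_0\rangle\ge0$. Put $V_s=(1-s)V+sE_0$. For $s>0$ and $x\ne0$ we have $\langle V_s(x),E_0(x)\rangle>0$. Together with (3), this shows that Lemma 2.1(i) applies to $V_s$. It also applies to $E_s$. Thus the parity of $\alpha$ is the degree of $(1+c)x$, which has no zeros in $\mathcal N\times(0,\infty)$. □

**Example 3.1** Let $m=2$, identify $\mathbb R^2$ with $\mathbb C$, and put $V(x)=e^{i\theta(|x|)}x$. Here $\theta$ is smooth and nondecreasing, equals $0$ near $0$ and $2\pi$ near $1$, and satisfies $\theta(1/2)=\pi$ and $\theta'(1/2)>0$. This problem is regular.

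The zero set of its Tikhonov map is the circle $|x|=1/2$, $c=1$, and $0$ is a regular value. The map commutes with the rotations $R_\varphi$ of the plane. Hence the loop in (D1) has the form

$$\operatorname{diag}(R_\varphi,1)\,M_0\,\operatorname{diag}(R_{-\varphi},1),\qquad 0\le\varphi\le2\pi,$$

with a fixed invertible matrix $M_0$. The classes of the two rotation loops cancel, so this loop is contractible and the problem is odd.

By Lemma 2.1(ii), the map $(V(x_1,x_2),x_3,\dots,x_m)$ gives a regular odd problem for every $m\ge2$. This map is even a volume-preserving diffeomorphism of $\mathcal X$. Nevertheless, no admissible metric makes the problem pseudomonotone. The same holds for all $C^1$-close problems with $V(0)=0$.

The necessary conditions are not always sufficient.

**Example 3.2** Let $m$ be even and put $V(x)=e^{i\theta(|x|)}x$ on $\mathbb C^{m/2}$, where now $\theta$ vanishes near $0$ and near $1$, and $\theta(1/2)=\pi$. This problem is regular. Replacing $\theta$ by $s\theta$ in Lemma 2.1(i) shows that it is even.

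Let $g$ be admissible. Follow a geodesic from $0$ to a boundary point, and let $x$ be its first point with $|x|=1/2$. Then $\langle x,E_0(x)\rangle\ge0$. Since $V(x)=-x$, we get $f_g(x,0)\ge0$. As $f_g(0,x)=0$, the bifunction $f_g$ is not strongly pseudomonotone.

### 3.2 From a Lyapunov function to a metric

A smooth function $W$ on $\mathcal X$ is called *normalized* if $W-|x|^2/2$ has compact support in $\mathcal N$ and $dW\ne0$ outside the origin. We set

$$\Sigma(W)=\{x\ne0:\ a\alpha_x+b\,dW_x=0\text{ for some }a,b\ge0\text{ with }a+b=1\}.$$

If $\alpha$ is regular, then $\Sigma(W)$ is a compact subset of $\mathcal N$, and the map $H_W(x,c)=V(x)+c\nabla W(x)$ has compact zero set in $\mathcal N\times(0,\infty)$. By a *Lyapunov function* for $\alpha$ we mean a normalized $W$ with $\Sigma(W)=\emptyset$.

The first step of the next proof resembles the change of coordinates in Grüne et al. (1999).

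**Proposition 3.1** *A regular form that has a Lyapunov function is monotonizable.*

*Proof* Let $W$ be a Lyapunov function. A partition of unity gives a vector field $Z$ on $\mathcal X\setminus\{0\}$ such that $\alpha(Z)>0$, $dW(Z)>0$, and $Z=x/|x|$ near $0$. Outside any small ball about $0$, the function $dW(Z)$ has a positive lower bound. Hence every trajectory starts at the origin and reaches $\partial\mathcal X$ transversally in finite time.

Let $\ell(u)$ be the exit time of the trajectory with initial direction $u\in S^{m-1}$. The flow gives a diffeomorphism of $\{tu:0\le t\le\ell(u)\}$ onto $\mathcal X$ which is the identity near $0$. After a reparametrization of the rays away from $0$, we may therefore assume that, in polar coordinates $(t,u)$ on $\mathcal X$,

$$\alpha=a\,dt+b,\qquad a>0\ \text{ for }0<t\le1,$$

where $b$ is a $t$-dependent one-form on the unit sphere.

Choose $t_0\in(0,1/2)$ such that $V'$ is positive definite for $|x|\le2t_0$. Let $\chi$ be smooth and nondecreasing, zero on $[0,t_0]$ and positive on $(t_0,1]$. For $K>0$, put

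$$\mu(t)=\exp\Big(K\int_0^t\chi\Big),\qquad r(t)=\int_0^t\frac{1}{\mu}.$$

The map $tu\mapsto r(t)u$ is a diffeomorphism onto a ball, and it is the identity for $t\le t_0$. Let $S$ be the symmetric part of the covariant derivative of $\alpha$ for the Euclidean metric of this ball. For $e$ tangent to the unit sphere, whose connection and norm we denote by $\nabla^0$ and $|\cdot|$, we have

$$\begin{aligned}
S(\partial_r,\partial_r)&=\mu^2(\partial_ta+aK\chi),\\
2S(\partial_r,e)&=\mu\,(\partial_tb)(e)+\mu\,da(e)-2b(e)/r,\\
S(e,e)&=(\nabla^0_eb)(e)+ra\mu|e|^2 .
\end{aligned} \tag{4}$$

We show that $S$ is positive definite for $t\ge t_0$ when $K$ is large. In this range $r\ge t_0$, $\mu\ge1$, and $a\ge a_0$ for some $a_0>0$.

By positivity at $t_0$, there are $\sigma>0$ and $t_1>t_0$ such that $(\nabla^0_eb)(e)+t_0a|e|^2\ge\sigma|e|^2$ on $[t_0,t_1]$. On $[t_1,1]$ we have $\mu\to\infty$ uniformly as $K\to\infty$. Thus, for large $K$ and all $t\ge t_0$,

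$$S(e,e)\ge\sigma|e|^2,\qquad |S(\partial_r,e)|\le C\mu|e|,\qquad S(\partial_r,\partial_r)\ge\mu^2(a_0K\chi-C),$$

where $C$ does not depend on $K$. Fix $K_0$ with $(a_0K_0-C)\sigma>C^2$. Then $S$ is positive definite wherever $K\chi\ge K_0$.

The remaining values of $t\ge t_0$ form an interval that shrinks to $t_0$ as $K\to\infty$. On it $K\chi<K_0$, so $\mu\to1$ and $r-t\to0$ uniformly. There the entries in (4) differ from those of the original positive definite form by $o(1)$ and by the nonnegative diagonal term $\mu^2aK\chi$. This completes the proof. □

## 4 Existence of the metric

By Proposition 3.1, it remains to remove the set $\Sigma(W)$. We first do this when $\alpha$ and $W$ have a certain normal form near $\Sigma(W)$. We then show that the normal form can be achieved.

### 4.1 Cancellation of the closed branches

**Proposition 4.1** *Let $\alpha$ be regular, let $n=m-3\ge4$, and let $W$ be normalized with $\deg_2H_W=0$. Suppose that an open subset of $\mathcal N$ has coordinates $(x,w)\in\mathbb R^n\times\mathbb R^3$, ranging over a neighbourhood of $\mathbb R^n\times\{0\}$, such that $\Sigma(W)\subset\{w=0\}$. Write*

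$$\alpha=\alpha'+\langle p,dw\rangle,\qquad q=\nabla_wW,$$

*where $\alpha'$ contains only the differentials $dx_i$. Assume that at every point of $\{w=0\}$:*

(C1) $p=q=0$;

(C2) *the matrices $\partial_wp$ and $\partial_wq$ are positive definite;*

(C3) $d\alpha(\partial_{w_1},\partial_{w_2})\ne0$.

*Then $\alpha$ has a Lyapunov function.*

The idea is as follows. The degree condition provides a homotopy of nowhere zero forms on $\mathbb R^n$ that removes $\Sigma(W)$. After a small diffeomorphism, $\alpha'$ runs through this homotopy along a short segment of the $w_3$-axis. We then change $W$ so that it descends steeply along that segment.

*Proof* Write $w=(y,z)\in\mathbb R^2\times\mathbb R$. Let $\alpha_0$ and $W_0$ be the restrictions of $\alpha$ and $W$ to $\{w=0\}$. By (C1), neither $\alpha_0$ nor $dW_0$ vanishes. Throughout the proof, $a,b\ge0$ and $a+b=1$.

*Step 1. A homotopy of forms.* The map $H(x,c)=\alpha_0+c\,dW_0$ on $\mathbb R^n\times(0,\infty)$ has compact zero set. By (D2) and (D3), we can compute $\deg_2H_W$ in the coordinates $(x,w)$, on the product of a large ball in $x$, a small ball in $w$, and $(0,\infty)$. On this set $\langle p+cq,w\rangle>0$ for $w\ne0$. The linear homotopy from $\alpha+c\,dW$ to $(H(x,c),w)$ therefore has a fixed zero set. Hence $\deg_2H=0$.

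By (D4), there are a smooth map $\widehat H$ without zeros, a compact set $K_0$ and a number $c_0>1$ such that $\widehat H=H$ outside $K_0\times(1/c_0,c_0)$. Put $\widehat H(x,0)=\alpha_0$. Take a smooth compactly supported $\chi_0\ge0$ that equals $1$ on $K_0$, and define

$$\gamma_s(x)=\widehat H(x,sc_0\chi_0(x)),\qquad 0\le s\le1.$$

These forms have no zeros. Moreover $\gamma_0=\alpha_0$, and $\gamma_s=\alpha_0$ outside $K=\operatorname{supp}\chi_0$. For $c\ge0$ we have $\gamma_1+c\,dW_0=\widehat H(x,c_0\chi_0(x)+c)\ne0$. Note also that $\Sigma(W)\subset K\times\{0\}$.

Choose closed balls $K_1,K_2$ with $K\subset\operatorname{int}K_1$ and $K_1\subset\operatorname{int}K_2$. By compactness, there is $\sigma>0$ such that

$$|a\gamma_s+b\,dW_0|\ge\sigma\ \text{ on }K_2\quad\text{whenever }b\le\sigma\text{ or }s=1. \tag{5}$$

Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that is supported in $K_2$ and equals $1$ on $K_1$.

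*Step 2. Choice of constants.* By (C3), after a shear $(y,z)\mapsto(y+zv(x),z)$ we may assume that $d\alpha(\partial_z,\partial_{y_i})=0$ at $w=0$ for $i=1,2$. This preserves (C1)–(C3). There are $\delta,\kappa,C>0$ such that, on $K_2\times\{|w|\le\delta\}$,

$$\langle p,w\rangle,\ \langle q,w\rangle\ge\kappa|w|^2,\qquad |p|,\ |q|,\ |\alpha'-\alpha_0|,\ |d_xW-dW_0|\le C|w|. \tag{6}$$

Put $\Gamma=2C/\kappa\ge2$. At points with $y=0$ and $z>0$, we have $p_3\ge\kappa z$ and

$$(\alpha\wedge d\alpha)(\partial_{y_1},\partial_{y_2},\partial_z)=p_3\,d\alpha_{(x,0)}(\partial_{y_1},\partial_{y_2})+O(z^2).$$

After decreasing $\delta$, we therefore have, for $x\in K_2$, $y=0$ and $0<z\le\delta$,

$$|p|<\Gamma p_3,\qquad(\alpha\wedge d\alpha)(\partial_{y_1},\partial_{y_2},\partial_z)\ne0. \tag{7}$$

Set $R=8\Gamma+8$ and $\Lambda=\max\{4CR,\,8CR/\sigma\}$. Choose $\eta>0$ so small that

$$R\eta<\delta,\qquad CR\eta+\Lambda R\eta^2\max|d\chi|<\sigma/4. \tag{8}$$

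Finally, choose $r\in(0,\eta)$ such that (7) holds on

$$Q=K_1\times\{|y|\le r\}\times[\eta/2,6\eta].$$

All modifications will take place in the set $T=K_2\times\{|w|\le R\eta\}$, which contains $Q$.

*Step 3. Realizing the homotopy.* Let $s:\mathbb R\to[0,1]$ be smooth, supported in $[\eta,5\eta]$, and equal to $1$ on $[2\eta,4\eta]$. Write

$$\gamma_{s(z)}-\alpha_0=\sum_{i=1}^nh_i(x,z)\,dx_i .$$

Let $\nu(x,z)$ be smooth, equal to $1$ on $K\times[\eta,5\eta]$, and supported in the interior of $K_1\times[\eta/2,6\eta]$. Starting from $\iota(x,z)=(x,0,z)$, we change the $w$-component of $\iota$ once for each $i=1,\dots,n$.

Suppose that the current map $\iota$ sends $\operatorname{supp}\nu$ into the interior of $Q$. By (7), near $\operatorname{supp}\nu$ there are smooth vectors $e_1,e_2,e_3$ along $\iota$, in the $w$-directions, with

$$\alpha(e_1)=\alpha(e_2)=0,\qquad d\alpha(e_1,e_2)=2,\qquad\alpha(e_3)=1.$$

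Put $\ell(x,z,\theta)=h_i\cos\theta\,e_1+\nu\sin\theta\,e_2$. The mean value of $(D_\ell\alpha)(\partial_\theta\ell)$ over $\theta$ is

$$\tfrac12h_i\nu\,d\alpha(e_1,e_2)=h_i.$$

Hence the function $k(x,z,\theta)$ defined by

$$\partial_\theta k=h_i-(D_\ell\alpha)(\partial_\theta\ell),\qquad k(x,z,0)=0,$$

is periodic in $\theta$. Both $\ell$ and $k$ vanish outside $\operatorname{supp}\nu$. Define

$$\iota_\varepsilon=\iota+\varepsilon\ell+\varepsilon^2k\,e_3,\qquad\text{evaluated at }\theta=x_i/\varepsilon^2.$$

Then $\iota_\varepsilon-\iota$ and its $z$-derivative are $O(\varepsilon)$. Furthermore,

$$d\iota_\varepsilon=d\iota+(\varepsilon^{-1}\partial_\theta\ell+\partial_\theta k\,e_3)\,dx_i+O(\varepsilon),\qquad
\alpha_{\iota_\varepsilon}=\alpha_\iota+\varepsilon D_\ell\alpha+O(\varepsilon^2).$$

Since $\alpha_\iota(\partial_\theta\ell)=0$, we obtain

$$\iota_\varepsilon^*\alpha=\iota^*\alpha+h_i\,dx_i+O(\varepsilon).$$

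We carry out the $n$ changes in turn, choosing each $\varepsilon$ after the preceding ones. The result is a map $(x,z)\mapsto(x,(0,z)+\psi(x,z))$, where $\psi$ is supported in $\operatorname{supp}\nu$. The quantities $|\psi|$ and $|\partial_z\psi|$, and the total error in the pulled-back form, are as small as we wish.

Take a cutoff $\vartheta(y)$ supported in $\{|y|<r\}$ with $\vartheta(0)=1$, and put

$$\Phi(x,w)=(x,\ w+\vartheta(y)\psi(x,z)).$$

The displacement and its $w$-derivatives are small. Hence $\Phi$ is a diffeomorphism, and it is the identity outside $Q$. Write

$$\widetilde\alpha=\Phi^*\alpha=\widetilde\alpha'+\langle\widetilde p,dw\rangle.$$

The vector $\widetilde p$ involves no $x$-derivative of $\psi$, so it is uniformly close to $p$. We can therefore arrange that

$$\langle\widetilde p,w\rangle>0,\qquad|\widetilde p|\le2C|w|,\qquad|\widetilde p|<\Gamma\widetilde p_3\qquad\text{on }Q. \tag{9}$$

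On $Q\cap\{y=0\}$, the form $\widetilde\alpha'$ is as close as we wish to $\alpha'+\gamma_{s(z)}-\alpha_0$. We make this error smaller than $\sigma/4$ and fix $\Phi$. By (6), (8) and continuity, there is $\rho\in(0,r)$ such that

$$|\widetilde\alpha'-\gamma_{s(z)}|<\sigma/2\ \text{ on }Q\cap\{|y|\le\rho\},\qquad
|\widetilde\alpha'-\gamma_0|<\sigma/2\ \text{ on }T\setminus Q. \tag{10}$$

*Step 4. The new function.* Consider the smooth convex function

$$G(w)=8\Gamma\sqrt{|y|^2+\rho^2}+\sqrt{(z-3\eta)^2+\eta^2}.$$

It satisfies $G(0)<(R-4)\eta$ and $G(w)\ge|w|-3\eta$. Let $\tau$ be a smooth function with $-1\le\tau'\le0$, with $\tau'=-1$ on $(-\infty,R-4]$, and with $\tau=0$ on $[R-3,\infty)$. Set

$$\widetilde W=W-\Lambda\eta^2\chi(x)\,\tau(G(w)/\eta),\qquad\widetilde q=\nabla_w\widetilde W.$$

Then $\widetilde W=W$ outside $T$. By (6) and (8),

$$|d_x\widetilde W-dW_0|<\sigma/4\quad\text{on }T. \tag{11}$$

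Suppose that $a\widetilde\alpha+b\,d\widetilde W=0$ at some $(x,w)\in T$. In particular, $a\widetilde p+b\widetilde q=0$. We distinguish three cases.

*Case 1: $x\notin K_1$.* The point lies outside $Q$, and $\gamma_0=\gamma_1$ at $x$. Thus (10) and (11) contradict (5).

*Case 2: $x\in K_1$ and $G(w)\ge(R-4)\eta$.* Then $w\ne0$, and convexity gives $\langle\nabla G,w\rangle\ge G(w)-G(0)>0$. Hence $\langle\widetilde q,w\rangle>0$. By (6) and (9), also $\langle\widetilde p,w\rangle>0$. This is a contradiction.

*Case 3: $x\in K_1$ and $G(w)<(R-4)\eta$.* Here

$$\widetilde q=q+\Lambda\eta\nabla G,\qquad|q|\le\Lambda\eta/4.$$

If $|y|>\rho$, then $|\nabla_yG|\ge4\Gamma$ and $|\partial_zG|\le1$, so $|\widetilde q|>\Gamma|\widetilde q_3|$. At a point of $Q$, this inequality and (9) would make $\widetilde p$ and $\widetilde q$ linearly independent. Our point therefore lies in one of the two sets in (10). Together with (11), this gives

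$$|a\gamma_s+b\,dW_0|<\sigma, \tag{12}$$

where $s=s(z)$ if the point lies in $Q$, and $s=0$ otherwise.

If $|y|\le\rho$ and $|z-3\eta|\le\eta$, then the point lies in $Q$ and $s=1$. Otherwise $|\nabla G|\ge1/2$, so $|\widetilde q|\ge\Lambda\eta/4$ and

$$b=\frac{a|\widetilde p|}{|\widetilde q|}\le\frac{8CR}{\Lambda}\le\sigma.$$

In both situations, (12) contradicts (5).

We have shown that $a\widetilde\alpha+b\,d\widetilde W$ never vanishes on $T$. Since $\Phi(T)=T\supset\Sigma(W)$, the function $\widetilde W\circ\Phi^{-1}$, extended by $W$ outside $T$, is a Lyapunov function for $\alpha$. □

### 4.2 Characterization theorems

Our main result is the following.

**Theorem 4.1** *Let $V$ be smooth on $\mathcal X$ with $V(0)=0$. Assume that*

$$\operatorname{rank}\big(V'(x)-V'(x)^\top\big)\ge14\quad\text{for all }x\in\mathcal N. \tag{13}$$

*Then the following assertions are equivalent:*

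(i) *$f_g$ is strongly pseudomonotone for some admissible metric $g$;*

(ii) *$\alpha$ is regular and even;*

(iii) *$\alpha$ is monotonizable.*

*Proof* Formula (2) gives (iii) ⇒ (i), and Theorem 3.1 gives (i) ⇒ (ii). Assume (ii). By Proposition 3.1, it suffices to verify the hypotheses of Proposition 4.1. Note that (13) forces $m\ge14$.

*Step 1. General position.* Choose an open spherical shell $\mathcal N'$ that contains $\Sigma(|x|^2/2)$ and has closure in $\mathcal N$. Let $\chi$ be a radial cutoff with compact support in $\mathcal N$ that equals $1$ on $\mathcal N'$. For small $e\in\mathbb R^m$, the function

$$W(x)=|x|^2/2+\chi(x)\langle e,x\rangle \tag{14}$$

is normalized and satisfies $\Sigma(W)\subset\mathcal N'$. By (D2), $\deg_2H_W=0$.

By Sard's theorem, we may choose $e$ so that $-e$ is a regular value of $(x,c)\mapsto V(x)/c+x$ on $\mathcal N'\times(\mathbb R\setminus\{0\})$. On the preimage of $-e$ we have $c=-\langle V,\nabla W\rangle/|\nabla W|^2$, which is a smooth function of $x$. Therefore

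$$\mathcal T=\{x\in\mathcal N':\ dW_x\text{ is a multiple of }\alpha_x\}$$

is a one-dimensional submanifold, closed in $\mathcal N'$. The compact set $\Sigma=\Sigma(W)$ consists of the components on which $c>0$, so it is a finite union of circles. If it is empty, $W$ is already a Lyapunov function. We assume that it is not.

*Step 2. Creating positive directions along $\Sigma$.* At points of $\Sigma$, where $\alpha=-c\,dW$ with $c>0$, define a bilinear form on $\xi=\ker\alpha$ by

$$B(u,v)=(D_u\alpha)(v)+cD^2W(u,v).$$

Then $B-B^\top=d\alpha|_\xi$, which has rank at least $12$. If $Y,Y'$ are vector fields in $\ker\alpha$, differentiating the identity $\alpha(Y')=0$ gives

$$B(Y,Y')=c\,Y(Y'W)\quad\text{on }\Sigma. \tag{15}$$

Apply Lemma 2.2 to obtain sections $v_1,v_2$ of $\xi$ along $\Sigma$. The equations $B(v_1,\cdot)=B(v_2,\cdot)=0$ define a subbundle of codimension two in $\xi$, on which $d\alpha$ has rank at least $8$. Applying the lemma to this subbundle gives $v_3,v_4$. The matrix $(B(v_i,v_j))_{i,j\le4}$ is block triangular, so it has no real eigenvalue.

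Extend the $v_i$ to vector fields $Y_i$ in $\ker\alpha$ near $\Sigma$. Put $u_i=Y_iW$ and $M_{ij}=Y_iu_j$. Then $u=0$ on $\Sigma$. By (15), there is a neighbourhood $U\subset\mathcal N'$ of $\Sigma$, with $U\cap\mathcal T=\Sigma$, on which $M$ has no real eigenvalue and $d\alpha(Y_1,Y_2)>0$.

We now add a localized multiple of $|u|^2$ to $W$; squared residuals are used in a related way by Mescheder et al. (2017). Let $\chi_1$ be a cutoff supported in $U$ and equal to $1$ near $\Sigma$. Let $\varphi$ be smooth and compactly supported, with $\varphi(s)=s$ near $0$. Set

$$W_1=W+t\varepsilon^2\chi_1\,\varphi\big(|u|^2/(2\varepsilon^2)\big).$$

On $\Sigma$ we have $(Y_iY_jW_1)=M+tMM^\top$. Fix $t$ so large that this matrix is positive definite.

In the interior of $\{\chi_1=1\}$ we have

$$(Y_iW_1)_{i\le4}=(I+t\varphi'M)\,u,$$

and $I+t\varphi'M$ is invertible. If $dW_1$ is a multiple of $\alpha$ at such a point, then $u=0$, and hence $dW_1=dW$ there. The rest of $\operatorname{supp}\chi_1$ is a compact set on which $\alpha$ and $dW$ are independent. Since $dW_1-dW=O(\varepsilon)$, the forms $\alpha$ and $dW_1$ are also independent there for small $\varepsilon$.

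The same argument applies to every function on the segment from $W$ to $W_1$. Thus $W_1$ is normalized, and $\mathcal T$, $\Sigma$ and the degree are unchanged. From now on we write $W$ for $W_1$ and define $B$ with this function. The matrix $(B(Y_i,Y_j))_{i,j\le3}$ is then positive definite on $\Sigma$.

*Step 3. A contractible submanifold through $\Sigma$.* Near $\Sigma$, the equations

$$Y_1W=Y_2W=Y_3W=0$$

define a submanifold $F_0\supset\Sigma$ of codimension three, transverse to the span of $Y_1,Y_2,Y_3$. In the interior of a closed two-dimensional disc, take disjoint annuli, one for each circle of $\Sigma$. Embed them in $F_0$ so that their core circles are mapped onto the components of $\Sigma$. Since $\mathcal N'$ is simply connected, this map extends to the whole disc. General position, with the map kept fixed near the core circles, gives an embedded disc $\Delta\subset\mathcal N'$ with $\Delta\cap\mathcal T=\Sigma$.

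On $\mathcal N'\setminus\mathcal T$, the space $\mathcal H=\ker\alpha\cap\ker dW$ is a vector bundle of rank $m-2$, on which $d\alpha$ has rank at least $10$. Along $F_0\setminus\Sigma$, the fields $Y_1,Y_2,Y_3$ are sections of $\mathcal H$. We extend them from a neighbourhood of $\Sigma$ in $\Delta$ to all of $\Delta$, as sections of $\mathcal H$ outside $\Sigma$, in the following way.

The kernel of $d\alpha|_{\mathcal H}$ is locally contained in a subbundle of codimension $10$, so a generic extension of $Y_1$ avoids it. The condition $d\alpha(Y_1,Y_2)>0$ then defines a nonempty convex set of values of $Y_2$, and a partition of unity extends $Y_2$. We extend $Y_3$ arbitrarily. A small generic perturbation away from $\Sigma$ makes the three vectors linearly independent modulo $T\Delta$, since failure of this condition has codimension at least $m-6>2$.

Next choose three functions $\widehat u_i$ near $\Delta$ that vanish on $\Delta$, agree with $Y_iW$ near $\Sigma$, and have $(d\widehat u_j(Y_i))$ positive definite along $\Delta$. Such functions exist locally by the independence just obtained. They can be glued by a partition of unity, because they vanish on $\Delta$ and positive definiteness is a convex condition. Their common zero set near $\Delta$ is a submanifold of codimension three that agrees with $F_0$ near $\Sigma$.

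Let $F$ be a thin open tubular neighbourhood of the interior of $\Delta$ in this submanifold. Then $F$ is diffeomorphic to $\mathbb R^{m-3}$ and $F\cap\mathcal T=\Sigma$. Extend the $Y_i$ to $F$, keeping the original fields near $\Sigma$ and taking sections of $\mathcal H$ elsewhere. If $F$ is thin enough, they span a complement of $TF$, and

$$\alpha(Y_i)=dW(Y_i)=0,\qquad d\alpha(Y_1,Y_2)>0\qquad\text{on }F. \tag{16}$$

*Step 4. The coordinates.* For $x\in F$ and $w\in\mathbb R^3$, put

$$\Theta(x,w)=x+\sum_iw_iY_i(x)+\frac12\sum_{i,j}w_iw_jP_{ij}(x),$$

where the vectors $P_{ij}=P_{ji}\in\mathbb R^m$ are still to be chosen. For any smooth choice, $\Theta$ defines coordinates near $F$, and (16) gives (C1) and (C3). Up to transposition, the two matrices in (C2) are

$$(D_{Y_i}\alpha)(Y_j)+\alpha(P_{ij})\qquad\text{and}\qquad D^2W(Y_i,Y_j)+dW(P_{ij}). \tag{17}$$

Their positive definiteness is an open convex condition on $P$. By a partition of unity, it is enough to satisfy it at each point separately.

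Outside $\Sigma$, take a vector $Z$ with $\alpha(Z)>0$ and $dW(Z)>0$, and let $P_{ij}$ be a large multiple of $\delta_{ij}Z$. On $\Sigma$, the first matrix in (17) plus $c$ times the second equals $(B(Y_i,Y_j))$, whatever $P$ is. The symmetric part $S$ of this matrix is positive definite. Since $dW\ne0$, we can choose $P$ so that the second matrix equals $S/(2c)$. The symmetric part of the first is then $S/2$.

All hypotheses of Proposition 4.1 now hold, and (iii) follows. □

The rank assumption is generic in high dimension.

**Corollary 4.1** *Let $m\ge19$. Condition (13) holds on an open dense set of smooth maps $V$ with $V(0)=0$. If $\alpha$ is regular and even, then the problem given by $V(x)+Jx$ is monotonizable for almost every sufficiently small skew-symmetric matrix $J$. Consequently, within the set of regular problems with the $C^\infty$ topology, the closure of the monotonizable problems is exactly the set of even problems.*

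*Proof* The skew-symmetric matrices of rank at most $12$ form a finite union of submanifolds of codimension at least $(m-12)(m-13)/2$. This number exceeds $m$ when $m\ge19$. Hence, for almost every $J$, the matrix $V'(x)-V'(x)^\top+2J$ has rank at least $14$ for all $x\in\mathcal X$. This condition is open because $\mathcal X$ is compact. Small perturbations preserve regularity and parity, so Theorems 3.1 and 4.1 give the remaining assertions. □

We now drop the rank assumption. For $k\ge3$, let $\alpha^{[k]}$ be the one-form on the unit ball of $\mathbb R^{m+k}$ given by the map

$$(x,w)\mapsto\big(V(x),\ w_1-w_2,\ w_1+w_2,\ w_3,\dots,w_k\big).$$

The added linear problem does not depend on $V$. By Lemma 2.1(ii), the solutions of the new problem are the points $(x,0)$ such that $x$ solves (1).

**Theorem 4.2** *Let $V$ be any smooth map on $\mathcal X$ with $V(0)=0$, and let $k\ge3$ and $m+k\ge7$. Then the following assertions are equivalent:*

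(i) *some admissible metric makes the bifunction of $\alpha^{[k]}$ strongly pseudomonotone;*

(ii) *$\alpha$ is regular and even;*

(iii) *$\alpha^{[k]}$ is monotonizable.*

*Proof* The implications (iii) ⇒ (i) ⇒ (ii) follow from (2), Theorem 3.1 and Lemma 2.1(ii).

Assume (ii), so that $\alpha^{[k]}$ is regular and even. Define $W$ on the unit ball of $\mathbb R^{m+k}$ as in (14), with a small vector $e\in\mathbb R^m\times\{0\}$. Then $W$ is normalized and $\deg_2H_W=0$. The set $\Sigma(W)$ lies in the shell where $\chi=1$, and hence in $\{w=0\}$. Choose $-e$ to be a regular value of $(x,c)\mapsto V(x)/c+x$. Then $\Sigma(W)$ is a finite union of circles.

Put $n=m+k-3\ge4$. By Sard's theorem, some radius of the punctured open unit ball of the $n$-dimensional subspace $\{w_1=w_2=w_3=0\}$ misses $\Sigma(W)$. Removing it leaves a manifold $F\supset\Sigma(W)$ diffeomorphic to $\mathbb R^n$. Use $(w_1,w_2,w_3)$ as coordinates transverse to $F$. Condition (C1) holds because $\chi$ is radial, and (C2) holds because $e$ is small. Finally, $d\alpha^{[k]}(\partial_{w_1},\partial_{w_2})=2$, which is (C3). Propositions 4.1 and 3.1 give (iii). □

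**Example 4.1** The problem in Example 3.2 is not strongly pseudomonotone for any admissible metric, so (13) cannot be omitted from Theorem 4.1. For even $m\ge4$, this problem becomes monotonizable when the three uncoupled variables of Theorem 4.2 are adjoined. For even $m\ge20$, it also becomes monotonizable after almost every small skew-symmetric linear perturbation. Neither operation helps with Example 3.1, since both preserve the parity.

**Remark 4.1** Under the equivalent conditions of Theorem 4.1, the bifunction (2) satisfies Assumption (A) of An et al. (2025). It is strongly monotone with some modulus $\beta$ and of Lipschitz type with some constant $L$. Their error bounds and their Theorem 4.1 therefore apply. For $0<\lambda<2\beta/L^2$ and any $x_0\in\mathcal X$, the modified projection method

$$x_{j+1}=\operatorname{argmin}\Big\{\lambda f_g(x_j,y)+\tfrac12d^2(x_j,y):y\in\mathcal X\Big\}$$

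converges to the solution of the original problem (1), with

$$d(x_j,0)\le\big(1+\lambda(2\beta-\lambda L^2)\big)^{-j/2}d(x_0,0).$$

The same holds for $\alpha^{[k]}$ under the equivalent conditions of Theorem 4.2. These are existence statements: our construction of the metric uses the solution and gives no bound on $L/\beta$.

## 5 Conclusions

We have studied when a smooth equilibrium problem in first-order form, posed on a ball and having an interior solution, can be made strongly pseudomonotone by a Hadamard metric. Uniqueness of the solution, a positive definite Jacobian at the solution, and even parity are always necessary. They are sufficient, even for strong monotonicity in a flat metric, when the skew-symmetric part of the Jacobian has rank at least $14$ everywhere, and hence for generic problems in dimension at least $19$. In dimension at least four they are sufficient for every such problem after three fixed variables are adjoined. We do not claim that the numbers $14$, $19$ and $3$ are optimal. Boundary solutions, unbounded feasible sets and generic problems in low dimension are not covered by our results.

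## References

An NT, Nguyen LV, Thu NT (2025) Existence and solution methods for strongly pseudomonotone equilibrium problems on Hadamard manifolds. Comput Appl Math 44:301

Bessaga C (1959) On the converse of the Banach "fixed-point principle". Colloq Math 7:41–43

Blum E, Oettli W (1994) From optimization and variational inequalities to equilibrium problems. Math Student 63:123–145

Colao V, López G, Marino G, Martín-Márquez V (2012) Equilibrium problems in Hadamard manifolds. J Math Anal Appl 388:61–77

Cruz Neto JX, Ferreira OP, Lucambio Pérez LR, Németh SZ (2006) Convex- and monotone-transformable mathematical programming problems and a proximal-like point method. J Global Optim 35:53–69

Després LM, Pischke N (2026) A relaxed-inertial proximal point algorithm for strongly quasiconvex equilibrium problems on Hadamard manifolds. arXiv:2607.19164

Duc PM, Muu LD, Quy NV (2016) Solution-existence and algorithms with their convergence rate for strongly pseudomonotone equilibrium problems. Pacific J Optim 12:833–845

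Eliashberg Y, Mishachev N (2002) Introduction to the h-principle. American Mathematical Society, Providence

Facchinei F, Pang J-S (2003) Finite-dimensional variational inequalities and complementarity problems. Springer, New York

Gęba K, Massabò I, Vignoli A (1986) Generalized topological degree and bifurcation. In: Nonlinear functional analysis and its applications. Reidel, Dordrecht, pp 55–73

Giesl P (2015) Converse theorems on contraction metrics for an equilibrium. J Math Anal Appl 424:1380–1403

Gromov M (1986) Partial differential relations. Springer, Berlin

Grüne L, Sontag ED, Wirth FR (1999) Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes. Systems Control Lett 38:127–134

Hirsch MW (1976) Differential topology. Springer, New York

Mescheder L, Nowozin S, Geiger A (2017) The numerics of GANs. Adv Neural Inf Process Syst 30

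Milnor JW (1965) Topology from the differentiable viewpoint. University Press of Virginia, Charlottesville

Nash J (1954) $C^1$ isometric imbeddings. Ann Math 60:383–396

Németh SZ (2003) Variational inequalities on Hadamard manifolds. Nonlinear Anal 52:1491–1498

Pontryagin LS (1959) Smooth manifolds and their applications in homotopy theory. Amer Math Soc Transl Ser 2 11:1–114

Sakos I, Vlatakis-Gkaragkounis E-V, Mertikopoulos P, Piliouras G (2023) Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. Adv Neural Inf Process Syst 36

Sharma S, Reich S (2026) A Bregman regularized proximal point method for solving equilibrium problems on Hadamard manifolds. arXiv:2601.13959

Udriste C (1994) Convex functions and optimization methods on Riemannian manifolds. Kluwer, Dordrecht

Wang X, López G, Li C, Yao J-C (2019) Equilibrium problems on Riemannian manifolds with applications. J Math Anal Appl 473:866–891
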